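# A SHARP PROBABILITY LAW FOR APPROXIMATE CRITICALITY WITH INEXACT ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular Lipschitz function is to be minimized over a convex compact set, using an oracle whose errors are at most $\bar\sigma>0$ in values and $\bar\varepsilon>0$ in subgradients. We ask with what probability a randomized method can return a point whose Goldstein criticality residual is at most $c\bar\varepsilon$. Let $p(c)=\sqrt{1-c^{-2}}$ for $1\le c\le\sqrt2$, and $p(c)=c/2$ for $\sqrt2\le c\le2$. A method that knows the error bounds and the Lipschitz constant attains any probability below $p(c)$ with polynomially many oracle calls. It is a descent method up to the value errors and a term proportional to the Goldstein radius. Conversely, on a Euclidean ball and for a small enough radius, no fixed probability above $p(c)$ can be guaranteed in two situations, even for $C^\infty$ functions. The first is in the plane, with any number of calls, if the objective may not increase substantially. The second is in large dimension $n$, with at most $e^{n/10^4}$ calls and a radius independent of $n$. For methods that return $m$ candidates, the same statements hold with $1-(1-p(c))^m$.

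**Keywords:** Nonconvex optimization, nonsmooth optimization, inexact oracles, bundle methods, oracle complexity, randomized methods.

**AMS subject classification:** Primary, 90C26, 90C60; Secondary, 49J52, 65K10, 68Q17.

## 1. Introduction

This paper concerns the problem
$$\min\{f(x):x\in C\},\tag{1}$$
with $f:\mathbb R^n\to\mathbb R$ Lipschitz and possibly nonconvex, and $C$ convex and compact. The function is known only through an *inexact oracle*, which reports a value with error at most $\bar\sigma$ and a subgradient with error at most $\bar\varepsilon$. The errors are arbitrary within these bounds, so repeated evaluation does not reduce them.

Errors of this kind were studied for subgradient methods in [SZ98], for convex bundle methods in [Kiw06], for nonconvex bundle methods in [Nol13], and recently for gradient sampling in [BCZ26]. Our starting point is the manuscript of Hare, Sagastizábal and Solodov [HSS12]. Their bundle method is a descent method for the reported values. It aims at a point where the Goldstein subdifferential, of some radius $\Delta$, comes within $\bar\varepsilon$ of the origin. They propose a bundle management rule to send $\Delta$ to zero, which would give criticality at level $\bar\varepsilon$ whatever the size of $\bar\sigma$. The later method of [HSS16] reaches this level under a boundedness assumption on its convexification parameters.

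We ask how much of this goal any method can achieve at the point that it *returns*. The true residual is not observable, so a method may visit good points without being able to tell which they are.

Two guarantees are standard for smooth unconstrained problems. Descending until the reported gradient has length about $\bar\varepsilon$ gives a residual of about $2\bar\varepsilon$ with certainty. Alternatively, a random iterate of the gradient method has mean squared residual at most $\bar\varepsilon^2+o(1)$; see [AS20]. By Markov's inequality, its residual is at most $c\bar\varepsilon$ with probability at least about $1-c^{-2}$.

We show that the exact trade-off is given by the continuous function
$$p(c):=\begin{cases}0,&0<c\le1,\\ \sqrt{1-c^{-2}},&1\le c\le\sqrt2,\\ c/2,&\sqrt2\le c\le2.\end{cases}\tag{2}$$
Fix a tolerance $\gamma>0$, and let $L$ be the Lipschitz constant.

- Given $L$, $\bar\sigma$ and $\bar\varepsilon$, polynomially many calls produce residual $c\bar\varepsilon$ with probability $p(c)-\gamma$. The objective increases by at most $4\bar\sigma+L\Delta$ (Theorem 3.1).
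- On a disc of radius 2 in the plane, with $L\ge8\bar\varepsilon$, no method can guarantee with probability above $p(c)+\gamma$ both this residual and an increase of at most $L/2$. The number of calls is unrestricted (Theorem 6.1).
- On a ball in large dimension, with no descent requirement, exceeding $p(c)+\gamma$ takes exponentially many calls (Theorem 6.2).

Both lower bounds require $\bar\sigma,\bar\varepsilon>0$ and a radius $\Delta\le\Delta_0$, where $\Delta_0$ does not depend on $n$. All three results extend to lists of $m$ candidates, with $p(c)$ replaced by
$$p_m(c):=1-(1-p(c))^m.$$

For example, at $c=1.1$ the standard estimate gives probability $0.17$, and the optimal probability is $0.42$. At the level $c=1$ targeted in [HSS12], no positive probability can be guaranteed in either setting as $\Delta\to0$.

The closest lower bounds known to us address other questions. With exact oracles, Goldstein criticality is tractable for randomized methods [ZLJ+20], at a rate that is optimal among zero-respecting methods [Kor26a]. Deterministic methods need exponentially many calls [Kor26b, DY26]. For oracles that return only inexact values, [JLGJ18] determines up to logarithms the error that polynomially many calls can tolerate when seeking second-order stationary points. For biased stochastic derivatives, [SB26] bounds the cost of accuracies above the bias for zero-respecting methods. We know of no earlier result that determines the success probability.

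Several of our tools are borrowed. The algorithm uses randomized smoothing as in [LZJ22], and a randomly chosen output as in [GL13]. The oscillating functions of Section 4 are a random form of the pyramid construction from the calculus of variations [Cel93]. The field of Section 5 follows the path construction of Hirsch, Papadimitriou and Vavasis [HPV89], which Rubinstein [Rub16] adapted to the Euclidean norm. We hide the path by the usual argument with random, nearly orthogonal vectors, as in [CDHS20]. The new elements are the law (2), the output weights that attain it, and a way to place undetectable oscillations along such a field with constants independent of $n$.

The rest of this section fixes the setting. Section 2 proves the two elementary estimates behind (2), and Section 3 gives the algorithm. Sections 4 and 5 construct the parts of the hard instances. Section 6 proves the lower bounds and discusses bundle management, and Section 7 concludes.

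### 1.1. Notation and standing assumptions

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for the closed ball, $\mathtt i_C$ for the indicator function of $C$, and $N_C$ for its normal cone. Throughout,
$$f\text{ is regular [RW98, Def. 7.25] and }L\text{-Lipschitz on }\mathbb R^n,\qquad 0<\bar\varepsilon\le L,\qquad\bar\sigma>0.\tag{3}$$
By regularity, $\partial f(y)=\{\nabla f(y)\}$ wherever $f$ is differentiable, and hence almost everywhere.

**Definition 1.1 (Residual).** For $x\in C$ and $\Delta\ge0$, the Goldstein subdifferentials [Gol77] are
$$\partial^G_\Delta f(x)=\operatorname{conv}\bigcup_{y\in B_\Delta(x)}\partial f(y),\qquad \partial^G_\Delta\mathtt i_C(x)=\operatorname{conv}\bigcup_{y\in C\cap B_\Delta(x)}N_C(y).$$
The *residual* at $x$ is
$$R_\Delta(x):=\operatorname{dist}\big(0,\ \partial^G_\Delta f(x)+\partial^G_\Delta\mathtt i_C(x)\big).$$

The residual is nonincreasing in $\Delta$. The sum above contains both $\partial^G_\Delta f(x)+N_C(x)$ and $\partial^G_\Delta(f+\mathtt i_C)(x)$. A lower bound on $R_\Delta$ therefore applies to both sets used in [HSS12, eq. (16)], and to all smaller radii, including zero.

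### 1.2. Oracles and methods

An *admissible oracle* for $f$ is a pair of Borel maps $(\tilde f,\tilde g)$ such that
$$|\tilde f(x)-f(x)|\le\bar\sigma,\qquad\tilde g(x)\in\partial f(x)+B_{\bar\varepsilon}(0)\qquad\text{for all }x\in\mathbb R^n.$$

A *method* is given $C$, a starting point $x^1\in C$, and all numerical parameters. It calls the oracle at points of $\mathbb R^n$ and returns $m$ points of $C$, which need not have been queried. Each choice is a measurable function of the earlier answers and a random seed.

## 2. Two estimates behind the success probability

The value $1-p(c)$ is the supremum of $\mathbb P(|Z|>c)$ over mean-zero random vectors $Z$ supported in some ball of radius one. This section proves the two halves of that statement in the forms needed later. In both, the center of the ball plays the role of the reported gradient.

**Proposition 2.1 (Weighted inequality).** *Let $1<c\le2$, $p=p(c)$ and $\varepsilon>0$. Suppose that $|v-D|\le\varepsilon$ and $|D|\ge(c-1)\varepsilon$, and put $w=|D|^2+(c^2-1)\varepsilon^2$. Then*
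$$2p\langle v,D\rangle\ge w\big(p-\mathbf 1\{|v|\le c\varepsilon\}\big).$$

*Proof.* Scale so that $\varepsilon=1$, and let $s=|D|$. If $|v|>c$, then
$$2\langle v,D\rangle=|v|^2+s^2-|v-D|^2\ge w,$$
as required.

If $|v|\le c$, we use $\langle v,D\rangle\ge s^2-s$. It then suffices to show that
$$P(s):=2p(s^2-s)+(1-p)w=(1+p)s^2-2ps+(1-p)(c^2-1)$$
is nonnegative for $s\ge c-1$.

For $c\le\sqrt2$ we have $c^2-1=p^2/(1-p^2)$, so
$$P(s)=(1+p)\Big(s-\frac p{1+p}\Big)^2.$$
For $c\ge\sqrt2$ we have $p=c/2$, so
$$2P(s)=(s-c+1)\big((2+c)s-(2-c)(c+1)\big).$$
The last factor increases with $s$, and equals $2c^2-4\ge0$ at $s=c-1$. □

**Proposition 2.2 (Extremal triangle).** *Let $0<c<2$ and $\tau>0$. There are $s,\delta\in(0,1)$ and $\alpha,a,b>0$ such that the triangle $\mathcal T\subset\mathbb R^2$ with vertices $z^0=(-\alpha,0)$ and $z^\pm=(a,\pm b)$ has the following properties:*

(i) *$|z-(s,0)|\le1-4\delta$ for all $z\in\mathcal T$;*

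(ii) *$|z^\pm|\ge c+6\delta$ and $a\ge2\delta$;*

(iii) *$q:=\alpha/(a+\alpha)\ge1-p(c)-\tau$.*

*Proof.* Choose $c'\in(\max\{c,1\},2)$ with $p':=p(c')\le p(c)+\tau$. Define
$$(s,a,b)=\begin{cases}\Big(\dfrac{p'}{1+p'},\ \dfrac{p'}{1-p'^2},\ c'\sqrt{2-c'^2}\Big),&c'\le\sqrt2,\\[2mm](c'-1,\ c',\ 0),&c'>\sqrt2,\end{cases}\qquad\alpha=1-s.$$
In both cases, substitution gives
$$a^2+b^2=c'^2,\qquad c'^2-2as+s^2=1,\qquad\frac a{a+\alpha}=p'.$$
Thus the three vertices lie on the unit circle centered at $(s,0)$, and the origin lies strictly inside that circle.

Multiply the vertices by a factor in $(c/c',1)$. They move into the open disc, $q$ is unchanged, and $|z^\pm|>c$ still holds. If $b=0$, increase it slightly. Any sufficiently small $\delta$ now satisfies (i) and (ii). □

The origin is interior to $\mathcal T$, and $|z|\le2$ on $\mathcal T$. The mean-zero distribution on the vertices gives total mass $q$ to $z^+$ and $z^-$.

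## 3. An inexact algorithm

Each iteration below is a proximal step on a single aggregate linearization. We keep the notation $G^k$, $b^k$, $V^k$ of [HSS12]. The essential feature is the choice of output weights in Step 4.

**Weighted Proximal Method.** The data are $c\in(1,2]$, $\gamma\in(0,1)$, $\Delta>0$ and $m\ge1$.

**Step 0 (initialization).** Put $\tau=\gamma/(2m+1)$. Choose $c'\in(1,c)$ with $p(c')\ge p(c)-\tau$, and set
$$\varepsilon=\frac{c\bar\varepsilon}{c'},\qquad\rho=\frac\Delta3,\qquad t=\frac{\tau\rho}{2nL},$$
$$K=1+\Big\lfloor\frac{4L\operatorname{diam}C}{\tau t(c'^2-1)\varepsilon^2}\Big\rfloor,\qquad S=\Big\lceil\frac{8L^2}{(\varepsilon-\bar\varepsilon)^2}\log\frac{2K}\tau\Big\rceil.$$
Call the oracle at $x^1$ and set $k=1$.

**Step 1 (proximal step).** Let $G^k$ be the average of $\tilde g$ over $S$ independent uniform points of $B_\rho(x^k)$. Let $x^{k+1}$ be the projection of $x^k-tG^k$ onto $C$, so that
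$$x^{k+1}=x^k-t(G^k+b^k),\qquad b^k\in N_C(x^{k+1}).$$
Put $V^k=|G^k+b^k|$ and $w^k=(V^k)^2+(c'^2-1)\varepsilon^2$.

**Step 2 (stopping test).** If $V^k\le(c'-1)\varepsilon$, return $m$ copies of $x^{k+1}$.

**Step 3 (ascent test and loop).** If $k<K$ and $\tilde f(x^{k+1})<\tilde f(x^1)+2\bar\sigma+2L\rho$, increase $k$ by one and go to Step 1.

**Step 4 (weighted output).** Draw $m$ indices $j\in\{1,\dots,k\}$ independently, with probabilities proportional to $w^j$. Return the corresponding points $x^{j+1}$.

**Theorem 3.1 (Attaining the law).** *Assume (3), let $C$ be convex and compact, and let the oracle be admissible. Every point $x$ returned by the Weighted Proximal Method satisfies*
$$f(x)\le f(x^1)+4\bar\sigma+L\Delta.$$
*With probability at least $p_m(c)-\gamma$, one of these points satisfies $R_\Delta(x)\le c\bar\varepsilon$. The number of calls is*
$$O\big((L/\bar\varepsilon)^2\Lambda\log\Lambda\big),\qquad\Lambda:=2+\frac{nL^2\operatorname{diam}C}{\bar\varepsilon^2\Delta},$$
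*with a constant depending only on $c$, $m$ and $\gamma$.*

*Proof.* The method makes at most $1+K(S+1)$ calls, which gives the count.

Since $|G^k|\le2L$, every step has length at most $\rho$. Each point $x^j$ from which a step is taken is either $x^1$ or has passed the test in Step 3. Hence $f(x^j)\le f(x^1)+4\bar\sigma+2L\rho$. One more step adds at most $L\rho$, which proves the first claim.

*Smoothing.* Let $f_\rho(x)$ be the average of $f$ over $B_\rho(x)$. Then $|f_\rho-f|\le L\rho$. The gradient $\nabla f_\rho(x)$ is the average of $\nabla f$ over the same ball, so it belongs to the compact convex set $\partial^G_\rho f(x)$. The divergence theorem gives
$$\nabla f_\rho(x)=\frac n\rho\,\mathbb E[f(x+\rho e)e],$$
with $e$ uniform on the unit sphere. Therefore $\nabla f_\rho$ is Lipschitz with constant $\beta=nL/\rho$, and $\beta t=\tau/2$.

*Sampling errors.* Condition on the history before iteration $k$. Consider the distance from $\nabla f_\rho(x^k)$ to the average of the true gradients at the $S$ sample points. Its mean is at most $L/\sqrt S\le(\varepsilon-\bar\varepsilon)/2$, and changing one sample changes it by at most $2L/S$. By the bounded differences inequality [McD89], it exceeds $\varepsilon-\bar\varepsilon$ with probability at most
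$$\exp\Big(-\frac{S(\varepsilon-\bar\varepsilon)^2}{8L^2}\Big)\le\frac\tau K.$$
Almost surely, each reported vector is within $\bar\varepsilon$ of the true gradient. So with probability at least $1-\tau$,
$$|G^k-\nabla f_\rho(x^k)|\le\varepsilon\quad\text{at every iteration performed.}\tag{4}$$

Assume (4), and put $D^k=G^k+b^k$ and $v^k=\nabla f_\rho(x^k)+b^k$. Then $|v^k-D^k|\le\varepsilon$. Moreover, $v^k\in\partial^G_\Delta f(x^{k+1})+N_C(x^{k+1})$, so
$$R_\Delta(x^{k+1})\le|v^k|.$$
If the method stops in Step 2, then $|v^k|\le c'\varepsilon=c\bar\varepsilon$, and it succeeds.

*The weighted output.* Suppose instead that Step 4 is reached at iteration $k$. Since $x^j\in C$, we have $\langle b^j,D^j\rangle\le0$. The Lipschitz continuity of $\nabla f_\rho$ then gives
$$f_\rho(x^{j+1})\le f_\rho(x^j)-t\langle v^j,D^j\rangle+\tfrac12\beta t^2w^j.\tag{5}$$
Let $W=\sum_{j\le k}w^j$ and $\pi=W^{-1}\sum_{j\le k}w^j\,\mathbf 1\{|v^j|\le c\bar\varepsilon\}$. Proposition 2.1 applies with $c'$ at every $j\le k$, because the test in Step 2 never held. Summing it and using (5), we obtain
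$$p(c')-\pi\le\frac{2\max\{0,\ f_\rho(x^1)-f_\rho(x^{k+1})\}}{tW}+\beta t.$$

If the value test in Step 3 failed, then $f_\rho(x^{k+1})\ge f_\rho(x^1)$, and the fraction vanishes. Otherwise $k=K$ and $W\ge K(c'^2-1)\varepsilon^2$, so the fraction is at most $\tau/2$. In both cases $\pi\ge p(c)-2\tau$.

All $m$ draws therefore fail with conditional probability at most $(1-\pi)^m\le(1-p(c))^m+2m\tau$. Adding the probability that (4) fails completes the proof. □

If $\nabla f$ is $\beta$-Lipschitz with $\beta$ known, sampling is unnecessary. Take $G^k=\tilde g(x^k)$ and $t=\min\{\tau/(2\beta),\rho/(2L)\}$, and repeat the proof with $f$ in place of $f_\rho$. The number of calls is then independent of $n$.

## 4. Oscillations that the oracle does not reveal

The lower bounds use a single oracle that is admissible for a whole random family of functions. The output of a method is then independent of which function was drawn.

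Dividing $f$, $L$ and $\bar\sigma$ by $\bar\varepsilon$, we may assume that $\bar\varepsilon=1$. In this section we fix $c\in(0,2)$, $m\ge1$ and $\tau\in(0,1/m)$, together with the objects given by Proposition 2.2.

### 4.1. A planar profile

**Proposition 4.1 (Random profile).** *There is a random $C^\infty$ function $H:\mathbb R^2\to[0,1]$, with $\nabla H\in\mathcal T$ everywhere and with Hessian bounded by a deterministic constant, such that*
$$\mathbb P\big(\nabla H(y_i)\in\{z^+,z^-\}\text{ for }i=1,\dots,j\big)\ge\big((1-\tau)^2q\big)^j$$
*for all $j\le m$ and all $y_1,\dots,y_j\in\mathbb R^2$.*

*Proof.* Let $\varphi(y)=\max_{z\in\mathcal T}\langle z,y\rangle$. Since the origin is interior to $\mathcal T$, we have $\varphi(y)\ge\kappa_0|y|$ for some $\kappa_0>0$. Let $\Pi$ be a homogeneous Poisson process in the plane, and put
$$H_0(y)=\min\Big\{1,\ \min_{y'\in\Pi}\varphi(y-y')\Big\}.$$
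The law of $H_0$ is translation invariant, and $H_0(y)$ depends only on $\Pi\cap B_{1/\kappa_0}(y)$. Choose the intensity so large that $\mathbb P(H_0(0)=1)\le\tau/2$.

Each realization is 2-Lipschitz and is affine near almost every point. Its gradient there is $z^0$, $z^+$, $z^-$ or $0$, and the last case occurs only where $H_0=1$. By translation invariance and Fubini's theorem, $H_0$ is almost surely affine near the origin.

The function $y\mapsto\mathbb EH_0(y)$ is constant, so dominated convergence gives $\mathbb E\nabla H_0(0)=0$. Conditionally on being nonzero, $\nabla H_0(0)$ therefore belongs to $\{z^+,z^-\}$ with probability $q$. It follows that, for some $r_1>0$, the event
$$E(y):=\{H_0\text{ is affine on }B_{2r_1}(y)\text{ with gradient }z^+\text{ or }z^-\}$$
has probability at least $(1-\tau)q$. These events are independent at points whose mutual distances exceed $r_2:=2/\kappa_0+4r_1$.

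Let $H_1$ be the convolution of $H_0$ with a smooth probability density supported in $B_{r_1}(0)$. Then $\nabla H_1\in\mathcal T$, and the Hessian of $H_1$ has a deterministic bound. On $E(y)$, the gradient of $H_1$ is $z^+$ or $z^-$ throughout $B_{r_1}(y)$.

Finally, we randomize the scale. Independently of $\Pi$, let $J$ be uniform on $\{1,\dots,\lceil m^2/\tau\rceil\}$. Put $\lambda=(r_1/r_2)^J$ and $H(y)=\lambda H_1(y/\lambda)$.

For each pair of the given points, the distance $|y_i-y_l|/\lambda$ lies in $(r_1,r_2]$ for at most one value of $J$. So with probability at least $1-\tau$, no such distance lies in that interval. In that case, choose a maximal subfamily of the points $y_i/\lambda$ with mutual distances above $r_2$. Every $y_i/\lambda$ is within $r_1$ of a chosen point. The events $E(\cdot)$ hold at all chosen points with conditional probability at least $((1-\tau)q)^j$, and the claim follows. □

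### 4.2. Aligning the profile with a vector field

We next turn the first axis of the triangle so that it follows a given field $u$. Such a field need not be a gradient, so this is done on the cells of a random partition.

**Definition 4.2 (Chart system).** Let $X_0\subset X\subset\mathbb R^n$, and let $u:\mathbb R^n\to B_1(0)$ be Borel with $|u|=1$ on $X$. Consider a random finite family of disjoint *cells* $Q\subset X$, each with a $C^\infty$ map $\Phi_Q=(\Phi_Q^1,\Phi_Q^2)$ from a neighborhood of $Q$ to $\mathbb R^2$. We assume that the family has finitely many possible outcomes. It is a *chart system with margin $r>0$* if the following conditions hold.

(a) For each cell $Q$ and each $x\in Q$, there is a unit vector $\nu\perp u(x)$ with
$$|\nabla\Phi^1_Q(x)-u(x)|\le\delta,\qquad|\nabla\Phi_Q^2(x)-\nu|\le\delta.$$
Moreover, both Hessians at $x$ have operator norm at most $1/r$.

(b) For each $x\in X_0$, we have $|u-u(x)|\le\delta$ on $B_r(x)$. Moreover, $B_r(x)$ lies in a single cell with probability at least $1-\tau$.

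**Proposition 4.3 (Hidden oscillation).** *Let a chart system with margin $r$ be given, and let $\sigma>0$. There are constants $\beta_0,\Delta_0>0$, depending only on $c,m,\tau,\sigma,r$, and a random function $h\in C^\infty(\mathbb R^n)$ with the following properties.*

(i) *Every realization satisfies $|h|\le\sigma$, $|\nabla h-su|\le1$ and $\|\nabla^2h\|\le\beta_0$ on $\mathbb R^n$. In particular, $|\nabla h|\le2$.*

(ii) *Suppose that $f_0\in C^\infty(\mathbb R^n)$ and $C$ satisfy*
$$\nabla f_0(y)\in\mathbb R_+u(y)\quad(y\in X),\qquad N_C(y)\subset\mathbb R_+u(y)\quad(y\in X\cap C).\tag{6}$$
*Fix at most $m$ points of $X_0\cap C$. With probability at least $1-p_m(c)-4m\tau$, the residual $R_{\Delta_0}$ of $f_0+h$ exceeds $c$ at all of them.*

*Proof.* We first need cutoff functions whose derivatives are bounded independently of $n$. By Lasry–Lions regularization [LL86], every bounded 1-Lipschitz function on $\mathbb R^n$ is uniformly within $\eta$ of a 1-Lipschitz function whose gradient is $A_0/\eta$-Lipschitz. Here $\eta>0$ is arbitrary and $A_0$ is absolute.

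Apply this with $\eta=r/8$ to $\min\{r,\operatorname{dist}(\cdot,\mathbb R^n\setminus Q)\}$, and then mollify at radius $r/8$. The result is a smooth function $d_Q$ within $r/4$ of the original one. Let $\chi_Q$ be the composition of $d_Q/r$ with a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

Then $\chi_Q$ vanishes within distance $r/12$ of the complement of $Q$, and $\chi_Q(x)=1$ whenever $B_r(x)\subset Q$. Its first two derivatives are bounded in terms of $r$ alone. Choose $\ell\in(0,\sigma]$ so small that this bound gives $\ell|\nabla\chi_Q|\le\delta$.

Given the cells, take independent copies $H_Q$ of the profile, and define
$$h=\ell\sum_Q\chi_Q\,H_Q(\Phi_Q/\ell),$$
with each term extended by zero outside its cell. The terms have disjoint supports. Hence $h$ is smooth, $|h|\le\sigma$, and its Hessian has a bound $\beta_0$ of the stated kind.

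Outside the cells, $\nabla h=0$ and $|su|<1$. At a point $x\in Q$, put $z=\nabla H_Q(\Phi_Q(x)/\ell)\in\mathcal T$. Condition (a) gives
$$\big|\nabla h(x)-\chi_Q(x)\big(z_1u(x)+z_2\nu\big)\big|\le(|z_1|+|z_2|)\delta+\delta\le4\delta.\tag{7}$$
We have $\chi_Q(x)z\in\mathcal T$, and the vectors $u(x),\nu$ are orthonormal. So (7) and Proposition 2.2(i) yield $|\nabla h(x)-su(x)|\le1$. This proves (i).

For (ii), call a point $x$ *exposed* if $B_r(x)$ lies in a cell and the corresponding $z$ is $z^+$ or $z^-$. With probability at least $1-m\tau$, each of the given points has its ball in a cell. Condition on the cells, apply Proposition 4.1 in each cell, and use independence. All the points are exposed with probability at least
$$(1-m\tau)\big((1-\tau)^2q\big)^m\ge(1-p(c))^m-4m\tau,$$
where we used $(1-\tau)^2q\ge1-p(c)-3\tau$.

Let $x$ be one of the given points, and suppose that it is exposed. Consider the unit vector $e=(z_1u(x)+z_2\nu)/|z|$. By (7) and Proposition 2.2(ii),
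$$\langle\nabla h(x),e\rangle\ge c+2\delta,\qquad\langle u(x),e\rangle=\frac a{|z|}\ge\delta.$$
Put $\Delta_0=\min\{r,\delta/\beta_0\}$. Every $y\in B_{\Delta_0}(x)$ lies in $X$ and satisfies
$$\langle\nabla h(y),e\rangle\ge c+\delta,\qquad\langle u(y),e\rangle\ge0.$$
By (6), every element of $\partial^G_{\Delta_0}(f_0+h)(x)+\partial^G_{\Delta_0}\mathtt i_C(x)$ has inner product at least $c+\delta$ with $e$. Thus $R_{\Delta_0}(x)>c$. □

Our chart systems come from a *random grid of side $\zeta$*. This is the partition of $\mathbb R^2$ into half-open squares of side $\zeta$, translated by $(i\zeta/I)(1,1)$, where $I=\lceil4/\tau\rceil$ and $i$ is uniform on $\{0,\dots,I-1\}$. In each coordinate, at most one value of $i$ cuts a given set of diameter less than $\zeta/I$. Consequently,
$$\text{such a set lies in one square with probability at least }1-\tau/2.\tag{8}$$

## 5. A vector field with a hidden zero

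A continuous field that points outward on the boundary of a ball vanishes somewhere inside, and Proposition 4.3 says nothing near that point. We now construct a field $x-T(x)$ whose zeros are hard to find. We give the construction in full because we need an additional property: $T$ depends on $x$ through only two Lipschitz parameters. This keeps the margin of the chart system independent of $n$.

Let $M\ge1$ be an integer, and let $\xi_0,\dots,\xi_{M+1}$ be unit vectors with
$$|\langle\xi_i,\xi_j\rangle|\le1/40\qquad(i\ne j).\tag{9}$$
The Gram matrix of any six or fewer of them has eigenvalues at least $7/8$. For $\theta=k+\vartheta$, with $k\in\{0,\dots,M-1\}$ and $\vartheta\in[0,1]$, define
$$\Sigma(\theta)=\tfrac12(1-\vartheta)^2\xi_k+\big(\tfrac12+\vartheta-\vartheta^2\big)\xi_{k+1}+\tfrac12\vartheta^2\xi_{k+2},\qquad\Gamma(\theta)=(1-e^{-\theta})\frac{\Sigma(\theta)}{|\Sigma(\theta)|}.$$
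The three coefficients are nonnegative and sum to one, so $1/2\le|\Sigma|\le1$. The spline $\Sigma$ is $C^1$, with $|\Sigma'|\le2$ and piecewise $|\Sigma''|\le4$. Since $|\Gamma(\theta)|=1-e^{-\theta}$, we have
$$\Gamma(0)=0,\qquad|\Gamma|\le1,\qquad\langle\Gamma,\Gamma'\rangle\ge0.\tag{10}$$
Let $d(x)$ be the distance from $x$ to $\Gamma([0,M])$.

**Proposition 5.1 (Geometry of the path).** *There is an absolute constant $A\ge14$ for which the following statements hold, with $r_0=1/(32A^3)$.*

(i) *The derivative $\Gamma'$ is $A$-Lipschitz, $1/A\le|\Gamma'|\le A$, and*
$$|\Gamma(\theta)-\Gamma(\theta')|\ge A^{-1}\min\{|\theta-\theta'|,1\}.$$

(ii) *Each point $x$ of the tube $\{d\le8r_0\}$ has a unique nearest parameter $\theta(x)$. For $x,x'$ in the tube,*
$$\min\{|\theta(x)-\theta(x')|,1\}\le2A|x-x'|.$$

*Proof.* (i) The upper bounds follow from those on $\Sigma$. The lower bound on $|\Gamma'|$ follows from the displayed inequality, which we now prove.

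Let $\theta'=k'+\vartheta'<\theta=k+\vartheta$, and put $\eta=\min\{\theta-\theta',1\}$. If $\theta'\le1$, then $|\Gamma(\theta)|-|\Gamma(\theta')|\ge e^{-2}\eta$, which suffices.

Suppose that $\theta'>1$. Number the distinct indices among $k',k'+1,k'+2,k,k+1,k+2$ in increasing order, with ranks $0,1,\dots$. Let $y$ be the vector of least norm such that
$$\langle y,\xi_i\rangle=\operatorname{rank}(i)-\tfrac12-\vartheta'$$
for these indices. The squares of the right-hand sides sum to at most $41.5$, so the Gram matrix bound gives $|y|\le7$. Direct computation shows that
$$\langle y,\Sigma(\theta')\rangle=0,\qquad\langle y,\Sigma(\theta)\rangle=\min\{k-k',3\}+\vartheta-\vartheta'\ge\eta.$$
As $|\Sigma|\le1$, the unit vectors in the directions of $\Sigma(\theta)$ and $\Sigma(\theta')$ are at distance at least $\eta/7$. Both values of $\Gamma$ have norm at least $1/2$, so they are at distance at least $\eta/14$.

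(ii) Any nearest parameter $\theta$ of a point $x$ satisfies
$$\langle x-\Gamma(\theta),\Gamma'(\theta)\rangle\ge0\ \text{ if }\theta>0,\qquad\langle x-\Gamma(\theta),\Gamma'(\theta)\rangle\le0\ \text{ if }\theta<M.\tag{11}$$
Let $\theta>\theta'$ be nearest parameters of points $x,x'$ in the tube. Put $E=\Gamma(\theta)-\Gamma(\theta')$, and let $\eta$ be as above.

Each of $\langle\Gamma(\theta)-x,E\rangle$ and $\langle x'-\Gamma(\theta'),E\rangle$ is at most $8r_0A\eta^2$. For $\eta<1$ this follows from (11) and Taylor's formula, and for $\eta=1$ it follows from $|E|\le2$. By (i), $8r_0A\eta^2\le|E|^2/4$. Therefore
$$|E|^2\le\tfrac12|E|^2+|E|\,|x-x'|,$$
and $\eta\le A|E|\le2A|x-x'|$. Taking $x=x'$ gives uniqueness. □

Put $\kappa=r_0/(2A)$ and $\mu=\kappa/(2A)$. Define continuous functions $\omega,\psi$ on $[0,\infty)$ by the following values, with linear interpolation in the gaps:
$$\omega=\begin{cases}1&\text{on }[0,2r_0],\\0&\text{on }[3r_0,\infty),\end{cases}\qquad\psi=\begin{cases}\kappa&\text{on }[0,r_0],\\-\kappa&\text{on }[2r_0,3r_0],\\0&\text{on }[4r_0,\infty).\end{cases}$$
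In the tube, set
$$T(x)=\omega(d(x))\,\Gamma(\theta(x))+\psi(d(x))\,\Gamma'(\theta(x)),\tag{12}$$
and set $T=0$ elsewhere.

The right-hand side of (12) is a bounded Lipschitz function of $(\theta,d)$, with absolute constants, and it vanishes for $d\ge4r_0$. By Proposition 5.1(ii), $T$ is Lipschitz on $\mathbb R^n$ with an absolute constant.

**Proposition 5.2 (Location of the zeros).** *If $|x-\Gamma(M)|>r_0$, then $|x-T(x)|\ge2\mu$.*

*Proof.* We use $|\psi\Gamma'|\le r_0/2$ and $2\mu=\kappa/A\le r_0/2$. If $d(x)\ge3r_0$, then $|T(x)|\le r_0/2$, while $|x|\ge d(x)$ because $\Gamma(0)=0$. This settles that case. Otherwise write
$$x-T(x)=(x-\Gamma)+(1-\omega)\Gamma-\psi\Gamma',$$
with all functions evaluated at $\theta=\theta(x)$ and $d=d(x)$. There are three cases.

- If $d\le r_0$, the hypothesis gives $\theta<M$. By (11), $\langle x-T(x),\Gamma'\rangle\le-\kappa|\Gamma'|^2$, so $|x-T(x)|\ge\kappa/A$.
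- If $r_0\le d\le2r_0$, then $\omega=1$ and $|x-T(x)|\ge d-r_0/2\ge r_0/2$. The same estimate holds if $2r_0\le d\le3r_0$ and $\theta=0$, because then $\Gamma=0$.
- If $2r_0\le d\le3r_0$ and $\theta>0$, then (10) and (11) give $\langle x-T(x),\Gamma'\rangle\ge\kappa|\Gamma'|^2$. Again $|x-T(x)|\ge\kappa/A$. □

**Proposition 5.3 (The end of the path is hidden).** *Consider a randomized procedure that chooses $N$ points in succession and learns the value of $T$ at each. Let $M=N+1$, and suppose that $\eta:=2(N+3)^2e^{-n/3200}<1$. There are vectors satisfying (9) for which, with probability at least $1-\eta$, all $N$ points satisfy $|x-T(x)|\ge2\mu$.*

*Proof.* Draw the $\xi_i$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, (9) fails with probability at most $(N+3)^2e^{-n/3200}$.

Let $T_l$ be the map built from $\xi_0,\dots,\xi_{l+1}$, that is, from the path restricted to $[0,l]$. Put $T_l=0$ if those vectors violate (9). Consider a simulated run in which the $l$-th point $y^l$ receives the answer $T_l(y^l)$.

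In this run, $y^l$ is independent of the $\xi_i$ with $i>l$. For each such $i$, Hoeffding's inequality gives
$$\mathbb P\big(|y^l|\le2\text{ and }\langle y^l,\xi_i\rangle\ge1/5\big)\le e^{-n/200}.$$
With probability at least $1-\eta$, condition (9) holds and none of these events occurs. Assume that this is so.

Suppose that $y^l$ were within $4r_0$ of $\Gamma(k+\vartheta)$ for some $k\ge l$. Then $|y^l|\le2$. The coefficient of $\xi_{k+1}$ in $\Sigma$ is at least $1/2$, so
$$\langle y^l,\xi_{k+1}\rangle\ge\tfrac12\big(\tfrac12-\tfrac1{40}\big)-4r_0>\tfrac15,$$
a contradiction. Hence $y^l$ is farther than $4r_0$ from $\Gamma([l,M])$.

It follows that $T_l(y^l)=T(y^l)$: either both vanish, or both are computed from the same nearest point. By induction, the simulated run is the true run. Proposition 5.2 applies to all its points. Averaging over the vectors gives a fixed family with the required property. □

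## 6. Lower bounds

We treat the two situations in turn. In the first, the zero of the field sits on top of a hill, where a descent method may not stop. In the second, it is hidden at the end of the path.

In both proofs we normalize $\bar\varepsilon=1$ and take $\tau=\gamma/(5m)$.

### 6.1. Descent methods in the plane

**Theorem 6.1 (Descent with unlimited calls).** *Let $0<c<2$, $m\ge1$, $\gamma\in(0,1)$, $\bar\sigma>0$ and $L\ge8\bar\varepsilon>0$. Let $C=B_2(0)\subset\mathbb R^2$ and $x^1=(2,0)$. There is $\Delta_0>0$ with the following property.*

*For every method, with any number of calls, there are an $L$-Lipschitz function $f\in C^\infty(\mathbb R^2)$ and an admissible oracle such that*
$$\mathbb P\Big(\text{some returned }x\text{ has }R_{\Delta_0}(x)\le c\bar\varepsilon\ \text{ and }\ f(x)\le f(x^1)+\tfrac L2\Big)\le p_m(c)+\gamma.$$

*Proof.* Choose a smooth radial function $f_0$, nonincreasing in $|x|$ and $(3L/4)$-Lipschitz, that equals $3L/4$ for $|x|\le1/4$ and vanishes for $|x|\ge3/2$. Put
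$$X=\{1/8\le|x|\le3\},\qquad X_0=\{1/4\le|x|\le2\}.$$
For $x\in X$, let $u(x)$ be $x/|x|$ rotated by an angle that equals $\pi$ for $|x|\le3/2$, equals $0$ for $|x|\ge2$, and is linear in $|x|$ in between. Put $u=0$ outside $X$. Then $u$ is Lipschitz on $X$. It points inward on the hill and outward on the boundary of $C$, so (6) holds.

As cells, take the nonempty intersections of $X$ with the squares of a random grid. Choose the side so small that $u$ varies by at most $\delta$ on each cell. Pick $x_Q\in Q$, and let
$$\Phi_Q(x)=\big(\langle u(x_Q),x\rangle,\ \langle u(x_Q)^\perp,x\rangle\big).$$
Condition (a) of Definition 4.2 holds with $\nu=u(x)^\perp$. By (8), condition (b) holds for a small enough margin.

Apply Proposition 4.3 with $\sigma=\min\{\bar\sigma,L/10\}$, and put $f=f_0+h$. Every realization is Lipschitz with constant $3L/4+2\le L$. The oracle
$$\tilde f=f_0,\qquad\tilde g=\nabla f_0+su$$
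is admissible for every realization. The returned points are therefore independent of $h$.

A returned point outside $X_0$ has $|x|<1/4$, and so
$$f(x)-f(x^1)\ge\tfrac34L-\tfrac15L>\tfrac12L.$$
Condition on the returned points. By Proposition 4.3(ii), all of those in $X_0$ have residual above $c$ with probability at least $1-p_m(c)-\gamma$. The claimed bound thus holds on average over $h$, and hence for some realization. □

The proof applies even to a method that is given the entire maps $\tilde f$ and $\tilde g$. In particular, it covers the limit of a convergent infinite run.

### 6.2. Arbitrary methods in high dimension

**Theorem 6.2 (Exponential cost of exceeding the law).** *Let $0<c<2$, $m\ge1$, $\gamma\in(0,1)$ and $\bar\sigma,\bar\varepsilon>0$. There are $\Delta_0,\beta_0>0$ and $n_0$, depending only on these data, such that the following holds for all $n\ge n_0$, with $C=B_2(0)\subset\mathbb R^n$.*

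*For every method that makes at most $e^{n/10^4}$ calls, there are a $2\bar\varepsilon$-Lipschitz function $f\in C^\infty(\mathbb R^n)$ with $\beta_0$-Lipschitz gradient and an admissible oracle such that*
$$\mathbb P\big(\text{some returned }x\text{ has }R_{\Delta_0}(x)\le c\bar\varepsilon\big)\le p_m(c)+\gamma.$$

*Proof.* For a map $T$ as in Section 5, define
$$u(x)=\frac{x-T(x)}{\max\{\mu,|x-T(x)|\}},\qquad X=\{|x-T(x)|\ge\mu\},\qquad X_0=\{|x-T(x)|\ge2\mu\}.$$
The field $u$ has an absolute Lipschitz constant. On the boundary of $C$ we have $T=0$ and $u(x)=x/|x|$. So (6) holds with $f_0=0$.

*Choice of the path.* Run the method with the oracle $(\tilde f,\tilde g)=(0,su)$. Each answer can be computed from one value of $T$. Count the returned points as further queries, and apply Proposition 5.3 with $N=\lfloor e^{n/10^4}\rfloor+m$. For large $n$, this gives a fixed $T$ for which all returned points lie in $X_0$ with probability at least $1-\tau$.

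*The cells.* Take a random grid of side $\zeta\le r_0$ in the $(\theta,d)$-plane. Let $d^*$ be its lowest horizontal level that is at least $4r_0$, so that $d^*<5r_0$. Partition $\mathbb R^n$ into the following finitely many *pieces*:

- the outer piece $\{d\ge d^*\}$;
- for each square below level $d^*$, the set of points of the tube with $(\theta(x),d(x))$ in that square.

On the outer piece, $T=0$. By (12), we can choose $\zeta$, depending only on $\delta$, so that $T$ varies by at most $\delta\mu/2$ on every piece.

Independently, let $\hat e$ be a uniformly random coordinate vector of $\mathbb R^n$. The cells are the nonempty intersections of the pieces with
$$\{x\in X:|\langle u(x),\hat e\rangle|\le\delta/2\}.$$
Pick $x_Q\in Q$, and put
$$\Phi_Q(x)=\big(|x-T(x_Q)|,\ \langle\hat e,x\rangle\big).$$

*Condition (a).* For $x\in Q$ we have $|x-T(x_Q)|\ge\mu/2$. Hence $\Phi_Q$ is smooth near $Q$, with Hessians of norm at most $2/\mu$. Also,
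$$|\nabla\Phi^1_Q(x)-u(x)|\le\frac{2|T(x_Q)-T(x)|}{\mu}\le\delta.$$
The normalized projection $\nu$ of $\hat e$ onto $u(x)^\perp$ satisfies $|\hat e-\nu|\le\delta$. Thus (a) holds whenever $r\le\mu/2$.

*Condition (b).* Choose $r\le\min\{r_0,\mu/2\}$, depending only on $\delta$ and $\tau$, with the following two properties. First, $(4A+2)r<\zeta/I$. Second, for every $x\in X_0$, the ball $B_r(x)$ lies in $X$ and $|u-u(x)|\le\delta/4$ on it.

Fix $x\in X_0$. If $d(x)\ge6r_0$, the ball $B_r(x)$ lies in the outer piece. Otherwise it lies in the tube, and by Proposition 5.1(ii) its image under $(\theta,d)$ has diameter at most $(4A+2)r$. By (8), the ball then lies in one piece with probability at least $1-\tau/2$.

Since $u(x)$ is a unit vector,
$$\mathbb P\big(|\langle u(x),\hat e\rangle|>\delta/4\big)\le\frac{16}{n\delta^2}\le\frac\tau2$$
for large $n$. So $B_r(x)$ lies in one cell with probability at least $1-\tau$.

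*Conclusion.* We have a chart system whose margin is independent of $n$ and of the path. Apply Proposition 4.3 with $\sigma=\bar\sigma$, and let $f=h$. Every realization has the stated regularity, and $(0,su)$ is admissible for all of them.

The returned points are independent of $h$. Their success probability, averaged over $h$, is therefore at most
$$\tau+p_m(c)+4m\tau\le p_m(c)+\gamma.$$
Some realization satisfies the same bound. □

### 6.3. Exhaustive search without descent

The restrictions in Theorems 6.1 and 6.2 cannot both be removed. This follows from a standard fixed point argument.

**Proposition 6.3 (Exhaustive search).** *Assume (3), and let $C=B_2(0)\subset\mathbb R^n$ and $\Delta>0$. A deterministic method with at most $(1+4/\Delta)^n$ calls returns a point with $R_\Delta(x)\le\bar\varepsilon$.*

*Proof.* Query a maximal set of points $y^j\in C$ with mutual distances at least $\Delta$. A volume comparison bounds their number as stated.

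For $x\in C$, let $G(x)$ be the average of the vectors $\tilde g(y^j)$ with weights proportional to $\max\{0,\Delta-|x-y^j|\}$. By maximality, these weights are not all zero. The map $G$ is continuous, and $G(x)\in\partial^G_\Delta f(x)+B_{\bar\varepsilon}(0)$.

By Brouwer's theorem, some $x\in C$ is the projection of $x-G(x)$ onto $C$. At this point, $0\in G(x)+N_C(x)$. □

### 6.4. The sharp law and bundle management

Theorems 3.1, 6.1 and 6.2 combine as follows.

**Corollary 6.4.** *Fix $1<c<2$, $m\ge1$, $\gamma\in(0,1)$, $L\ge8\bar\varepsilon>0$ and $0<\bar\sigma\le L/10$. Let $C=B_2(0)$, and fix a sufficiently small $\Delta>0$. Consider the best probability of returning $m$ points, one of which has $R_\Delta\le c\bar\varepsilon$, that a method can guarantee over all functions satisfying (3), all starting points and all admissible oracles. This probability is within $\gamma$ of $p_m(c)$ in each of the following settings:*

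(i) *$n=2$, the number of calls is unlimited, and the successful point must also satisfy $f(x)\le f(x^1)+L/2$;*

(ii) *$n$ is sufficiently large, and the budget of calls lies anywhere between $n^2$ and $e^{n/10^4}$.*

*Proof.* For $\Delta\le1/10$ we have $4\bar\sigma+L\Delta\le L/2$. With all other data fixed, the method of Theorem 3.1 makes $O(n\log n)$ calls. So it qualifies in both settings. The opposite bounds are Theorems 6.1 and 6.2. □

These results also limit what bundle management can achieve. Consider any bundle method whose reported values at the centers $\hat x^k$ do not increase. Then $f(\hat x^k)\le f(x^1)+2\bar\sigma$.

Suppose that the method always reaches an iteration with two properties. The first is $V^k\le\varepsilon_V$. The second is that every point contributing to $G^k+b^k$, directly or through aggregation, lies within $\Delta$ of the center. Stopping there gives
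$$R_\Delta(\hat x^k)\le\bar\varepsilon+\varepsilon_V$$
with certainty. Now let $\varepsilon_V<\bar\varepsilon\le L/8$ and $0<\bar\sigma\le L/4$. For small $\Delta$, this contradicts Theorem 6.1, applied with $m=1$, $c=1+\varepsilon_V/\bar\varepsilon$ and $\gamma<1-p(c)$.

Thus no management rule can drive $V^k$ and this radius to zero together on every instance. That includes the rule proposed in [HSS12, Section 6.4], where the radius does not count the older points summarized in the aggregate linearization. There is no conflict with the theorems of [HSS12] that assert only $V^k\to0$ along a subsequence.

## 7. Concluding remarks

For small Goldstein radii, the same function $p(c)$ governs descent methods in the plane and methods with polynomially many calls in high dimension. In both settings, a list of $m$ candidates can do essentially no better than $m$ independent draws from one optimally weighted run.

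The results have four limitations.

- The lower bounds concern points that a method designates. They do not exclude the existence of a good, unidentified cluster point.
- The radius $\Delta_0$ is small and has not been optimized. It shrinks with $\gamma$, $1/m$ and $\bar\sigma/\bar\varepsilon$, so the lower bounds say nothing about exact function values.
- The hard functions are nonconvex, and we have not determined the corresponding probability for convex objectives.
- The output weights use $\bar\varepsilon$, whereas [HSS12] does not assume that the error bounds are known. We leave open the best probability attainable without that knowledge.
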